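# The Price of Stale Values, Jacobians and Gradients in Asynchronous Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a finite-sum composition $F(G(x))$ is assembled from three kinds of queries: inner values, inner Jacobians and outer gradients. Asynchronous methods for this problem bound the staleness of all three by one delay parameter. We ask what the three delays $\tau_V,\tau_J,\tau_F$ cost separately. For nonconvex problems we give an algorithm and a lower bound for all randomized algorithms that match up to the square root of a logarithm. With $n$ components at each level, unit constants and $\epsilon\lesssim n^{-1/2}$, the query complexity of finding an $\epsilon$-stationary point is
$$\widetilde\Theta\big((\sqrt n+\tau_F+\tau_J)\,\epsilon^{-2}+\sqrt n\,\tau_V^{1/4}\epsilon^{-3/2}+\tau_V\big).$$
Thus derivatives may be $\sqrt n$ queries old at no cost, whereas inner values may be $\epsilon^{-2}$ queries old. We also determine the dependence on the smoothness constants. In general, the two inner delays interact through their geometric mean.

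## Introduction

Policy evaluation and risk-averse portfolio selection lead to problems of the form
$$\min_{x\in\mathbb R^N}H(x)=f(x)+h(x),\tag{1}$$
where
$$f(x)=F(G(x)),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\qquad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j .\tag{2}$$
The maps $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$ are smooth, and $h$ is a known closed convex function. An algorithm learns about $f$ by querying values $G_j(x)$, Jacobians $\partial G_j(x)$ and gradients $\nabla F_i(y)$.

Wang et al. (2019) solve (1) with the asynchronous method Async-ProxSCVR. Their method gives each kind of query its own mini-batch, but all three share one delay, and linear speedup is tied to a bound on that delay. Yet these are different computations. A Jacobian can be much more expensive than a value, and the inner and outer data may be stored in different places.

This raises a question that, to our knowledge, has not been studied: *which of the three answers must be fresh, and what does it cost when each one is late?* One might expect the inner value to be the most sensitive, since its error biases the gradient estimator. It turns out to be the least sensitive.

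Table 1: Query complexity in the nonconvex case for $n_1=n_2=n$, unit constants and $\epsilon\lesssim n^{-1/2}$. Bounds for squared gradient norms are converted to the norm.

| Method | $h\ne0$ | Delays | Query complexity |
|---|---|---|---|
| VRSC-PG (Huo et al. 2018) | Yes | None | $O(n^{2/3}\epsilon^{-2})$ |
| Async-ProxSCVR (Wang et al. 2019) | Yes | One (see Remark 3) | $O(n^{2/3}\epsilon^{-2})$ |
| Nested-SPIDER (Zhang and Xiao 2021) | Yes | None | $O(\sqrt n\,\epsilon^{-2})$ |
| Async-ExSCVR (Theorem 1) | Yes | Three, arbitrary | $\widetilde O((\sqrt n+\tau_F+\tau_J)\epsilon^{-2}+\sqrt n\,\tau_V^{1/4}\epsilon^{-3/2}+\tau_V)$ |
| Lower bound (Theorem 2) | Not needed | Three, arbitrary | $\Omega$ of the same expression |

This paper makes three contributions.

- We give an algorithm, Async-ExSCVR, that uses Jacobians to bring old inner values up to date. The outer delay is multiplied only by the curvature of $F$, and to leading order the Jacobian delay only by the curvature of $G$.
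- We prove that every term of its complexity is necessary, for all delays. The proof uses an outer function that discloses a descent direction only to an algorithm that already knows the inner value.
- We obtain the thresholds up to which each delay leaves the optimal sequential complexity unchanged, which is the condition for linear speedup.

### Notations

- $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.
- $c$ and $C$ are positive absolute constants, and $\lesssim$, $\asymp$ hide such constants.
- $\tau_0=\min\{\tau_V,\tau_J\}$ and $\lambda=\sqrt{1+\ln(M+N)}$. A tilde hides powers of $\lambda$.
- A random point $x$ is *$\epsilon$-stationary* if $\mathbb E\,\mathrm{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$.

## Related Work

**Asynchronous Parallel Algorithms.** Shen et al. (2018) and Wang et al. (2019) study composition with a common delay. For single-level problems, Woodworth et al. (2018) prove lower bounds with delayed oracles, and Tyurin, Gruntkowska, and Richtárik (2024) study the optimal time complexity of nonconvex finite sums. Zheng et al. (2017) compensate for delay by a Taylor expansion. Yang et al. (2021) analyze unequal forward and backward delays in pipelined training. The geometric mean in our bound resembles the gain from lazy Hessian updates (Doikov, Chayti, and Jaggi 2023).

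**Variance Reduction Methods.** Recursive estimators (Nguyen et al. 2017; Fang et al. 2018) give the best known sequential bound for (1), due to Zhang and Xiao (2021); see also Yuan, Lian, and Liu (2019). Like Zhang and Xiao, we bound the step length and track each factor separately. First-order corrections of inner values appear in Zhang and Xiao (2022). A recursive correction gives the exponent $n^{3/4}$ for second-order methods (Shen et al. 2019a). Estimating an increment by a derivative at a random intermediate point is used in Shen et al. (2019b). Our algorithm arranges these devices around the three delays.

**Lower Bounds.** We build on the hidden chain and soft projection of Carmon et al. (2020) and the smooth progress indicator of Arjevani et al. (2023). The single-level bound $\sqrt n\,\epsilon^{-2}$ for individually smooth components is due to Peng, Tang, and Jia (2026), and Wu et al. (2026) treat higher-order oracles. We prove the single-level terms directly, because we need bounded gradients and must allow fast value queries. The new part of Theorem 2 is the coupling term $\tau_\star T_3$ defined below.

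## Asynchronous Extrapolated Stochastic Compositional Variance Reduction Algorithm

Time is divided into *ticks*. At each tick an algorithm may issue one query, for any component and at any point. A query issued at tick $t$ is answered at tick $t+\tau_V$, $t+\tau_J$ or $t+\tau_F$, according to its kind. The delays are positive integers, and delay one is the sequential case. Earlier answers can simply be held back. The *query complexity* is the number of ticks, including idle ones.

An iteration of our algorithm takes nine ticks, so a query issued in iteration $k$ with delay $\tau$ is available in iteration $k+\tau$. There are two sources of information.

1. **Background passes.** Consider an oracle with $n$ components and delay $\tau$. For every multiple $a$ of $n$, all components are queried at $x_a$, one per iteration, in iterations $a,\dots,a+n-1$. The outer oracle uses the point $y_a$ defined below. In iteration $k$, the pass with index
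$$a(k)=\max\{0,\;n\lfloor (k-\tau)/n\rfloor-n\}>k-\tau-2n\tag{3}$$
is complete. We write $a_V,a_J,a_F$ for these indices.

2. **Sampled increments.** In iteration $k\ge1$, draw $i\in[n_1]$, $j\in[n_2]$ and $\theta\in[0,1]$ uniformly and independently. With $d_k=x_k-x_{k-1}$ and $e=a_J(k+\tau_0)$, put
$$\begin{aligned}
D^J_k&=\partial G_j(x_k)-\partial G_j(x_{k-1}),\qquad D^F_k=\nabla F_i(y_k)-\nabla F_i(y_{k-1}),\\
D^V_k&=\delta_k+\big(\partial G(x_e)-\partial G_j(x_e)\big)d_k,
\end{aligned}\tag{4}$$
where the faster inner oracle supplies
$$\delta_k=\begin{cases}G_j(x_k)-G_j(x_{k-1}),&\tau_V\le\tau_J,\\ \partial G_j(x_{k-1}+\theta d_k)\,d_k,&\tau_V>\tau_J.\end{cases}$$
The matrix $\partial G_j(x_e)$ is retained from the pass at $x_e$. Hence $D_k^J$, $D_k^F$ and $D_k^V$ are available after $\tau_J$, $\tau_F$ and $\tau_0$ iterations, respectively.

With $w=\lceil\sqrt{n_1}\rceil$, the estimators in iteration $k$ are
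$$\hat J_k=\partial G(x_{a_J(k)})+\sum_{a_J(k)<l\le k-\tau_J}D^J_l,\tag{5}$$
$$\hat G_k=G(x_{a_V(k)})+\sum_{a_V(k)<l\le k-\tau_0}D^V_l+\hat J_k(x_k-x_{k-\tau_0}),\qquad y_k=\frac1w\sum_{l=k-w+1}^k\hat G_l,\tag{6}$$
$$\hat g_k=\nabla F(y_{a_F(k)})+\sum_{a_F(k)<l\le k-\tau_F}D^F_l .\tag{7}$$
For $k\le0$ we set $x_k=x_0$ and $\hat G_k=y_k=G(x_0)$. The last term of $\hat G_k$ extrapolates over the steps about which no answer has arrived.

Let $\Pi$ project onto the ball of radius $B_F$, the bound on outer gradients. The update is
$$v_k=\hat J_k^T\,\Pi(\hat g_k),\qquad x_{k+1}\in\arg\min_{\|x-x_k\|\le\eta}\ \langle v_k,x\rangle+h(x).\tag{8}$$
When the constraint has a positive multiplier, this is a proximal step whose step size is chosen to give length $\eta$.

---
**Algorithm 1: Async-ExSCVR**

**Input:** $x_0\in\operatorname{dom}h$, step length $\eta$, number of iterations $K$.

Query all $G_j(x_0)$ and $\partial G_j(x_0)$, then all $\nabla F_i(G(x_0))$, and wait for the answers.

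**for** $k=0,\dots,K-1$ **do**
- Form (5)–(7) from the available answers.
- Advance the three background passes. `// 3 queries`
- If $k\ge1$, issue the queries for (4). `// at most 6 queries`
- Compute $x_{k+1}$ by (8).

**Output:** a uniformly random element of $\{x_1,\dots,x_K\}$.

---

## Convergence Analysis

We use the smoothness and boundedness assumptions of Wang et al. (2019), together with a bound on the initial gap.

**Assumption 1** (Lipschitz Derivatives). *Each $\nabla F_i$ is $L_F$-Lipschitz and each $\partial G_j$ is $L_G$-Lipschitz.*

**Assumption 2** (Bounded Derivatives). *$\|\nabla F_i\|\le B_F$ and $\|\partial G_j\|\le B_G$ everywhere.*

**Assumption 3** (Bounded Gap). *$H(x_0)-\inf H\le\Delta$.*

Let $L_1=B_G^2L_F$, $L_2=B_FL_G$ and $L_3=B_GL_FL_G$. Then $f$ is $(L_1+L_2)$-smooth. Define
$$T_1=\frac{L_1\Delta}{\epsilon^2},\qquad T_2=\frac{L_2\Delta}{\epsilon^2},\qquad T_3=\frac{\sqrt{L_3}\,\Delta}{\epsilon^{3/2}},\qquad \beta=\frac{B_FB_G}{\epsilon},$$
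so that $T_3^2=T_1T_2/\beta$. The *effective inner delay* is
$$\tau_\star=n_2^{3/4}+n_2^{1/2}\tau_V^{1/4}+n_2^{1/4}\tau_J^{1/2}+\sqrt{\tau_J\min\{\tau_V,\tau_J\}}.$$
The next two theorems identify the query complexity as
$$\boxed{Q=n_1+n_2+\tau_V+\tau_J+\tau_F+(\sqrt{n_1}+\tau_F)\,T_1+(\sqrt{n_2}+\tau_J)\,T_2+\tau_\star T_3.}\tag{9}$$

### Upper Bound in General Nonconvex Case

**Theorem 1.** *Let Assumptions 1–3 hold. For a sufficiently large absolute constant $C$, set*
$$\frac1\eta=C\lambda\Big[\frac{(\sqrt{n_1}+\tau_F)L_1+(\sqrt{n_2}+\tau_J)L_2}{\epsilon}+\tau_\star\sqrt{\frac{L_3}\epsilon}\Big].$$
*If $K\ge2\Delta/(\eta\epsilon)$, the output of Algorithm 1 is $\epsilon$-stationary. The query complexity is therefore $O(\lambda Q)$.*

*Proof.* See Section A of the supplementary material. □

**Remark 1.** Treating all delays as equal to the largest one would give a cost of order $\max\{\tau_V,\tau_J,\tau_F\}(T_1+T_2)$. In (9), $\tau_V$ multiplies neither $T_1$ nor $T_2$. For affine inner maps, $T_2=T_3=0$, and both inner delays are paid only once.

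There is also a gain without delays. If $\beta\ge\sqrt{n_2}$, then $n_2^{3/4}T_3\le\sqrt{n_2T_1T_2}$. The Nested-SPIDER term $\sqrt{n_1+n_2}\,(T_1+T_2)$ is then improved by a polynomial factor when $n_1\ll n_2$ and $T_2\ll T_1$.

### Lower Bound in General Nonconvex Case

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever*
$$T_1\ge C\sqrt{n_1},\qquad T_2\ge C\sqrt{n_2},\qquad \beta^2\ge\max\{T_1,\;T_2,\;C(n_1+n_2)\}.\tag{10}$$
*For any delays, a randomized algorithm that finds an $\epsilon$-stationary point within $t$ ticks on every instance satisfying Assumptions 1–3 has $t\ge cQ$. It suffices to consider $h=0$ and dimensions $M,N$ polynomial in $Q$.*

*Proof.* See Section B of the supplementary material. □

On these instances $\lambda=O(\sqrt{\log Q})$. For positive constants, (10) holds for all small $\epsilon$ provided $\Delta\le B_F^2B_G^2/\max\{L_1,L_2\}$.

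**Corollary 1.** *Let $B_F=B_G=L_F=L_G=\Delta=1$, $n_1=n_2=n$ and $\epsilon^{-2}\ge Cn$. Up to the factor $\lambda$, the optimal query complexity is*
$$(\sqrt n+\tau_F+\tau_J)\,\epsilon^{-2}+\sqrt n\,\tau_V^{1/4}\epsilon^{-3/2}+\tau_V .$$
*This expression is $O(\sqrt n\,\epsilon^{-2})$ if and only if $\tau_F,\tau_J=O(\sqrt n)$ and $\tau_V=O(\epsilon^{-2})$.*

*Proof.* Here $T_1=T_2=\beta^2=\epsilon^{-2}$, so (10) holds. The other terms of (9) are absorbed, since $n^{3/4}\epsilon^{-3/2}\le\sqrt n\,\epsilon^{-2}$ and $n^{1/4}\tau_J^{1/2}\le\sqrt n+\tau_J$. □

**Remark 2.** The geometric mean can dominate when the constants are unbalanced. For large $u$, take $n_1=n_2=\tau_F=1$, $T_1=u^8$, $T_2=u$, $\beta=u^4$, $\tau_V=u^6$ and $\tau_J=u^7$. Then $\sqrt{\tau_V\tau_J}\,T_3=u^9$, and every other term is $O(u^8)$. So the cost of delay is not a sum of three separate costs.

**Remark 3.** The delay range in Corollary 2 of Wang et al. (2019) exceeds their epoch length. It therefore allows every read in an epoch to return the snapshot. Such a run can be simulated with all three delays equal to $n$, at $O(n)$ ticks per epoch. By Corollary 1 it needs $\Omega(n\epsilon^{-2})$ queries in the worst case, so their stated range requires a further assumption.

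## Conclusion

We determined the separate costs of stale inner values, inner Jacobians and outer gradients in nonconvex finite-sum composition. The upper bound holds for all parameters, and the matching lower bound holds for all delays under (10). The results concern queries only: the algorithm has a single coordinator and stores component Jacobians. We leave open the strongly convex case, the range outside (10), and whether the factor $\lambda$ is needed.

# Supplementary Material

## A. Proof of Theorem 1

Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. We use the matrix Azuma inequality (Tropp 2012, Theorem 7.1, applied to the self-adjoint dilation). If $X$ is a sum of $n$ martingale differences in $\mathbb R^{M\times N}$, each of norm at most $b$, then
$$\Pr(\|X\|\ge u)\le(M+N)e^{-u^2/(8nb^2)}.$$
Integrating the tail gives $|X|_2\le\lambda b\sqrt{8n}$.

**Lemma 1.** *For every $k$,*
$$|v_k-\nabla f(x_k)|_2\le\mathcal E:=L_1\eta(4\sqrt{n_1}+\tau_F)+L_2\eta(8\lambda\sqrt{n_2}+\tau_J)+C\lambda L_3\eta^2\tau_\star^2 .$$

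*Proof.* The samples of iteration $l$ are drawn after $x_l$ and $y_l$ are determined, and the index $e$ in (4) is at most $l-1$. Hence $D^J_l,D^V_l,D^F_l$ are conditionally unbiased for the increments of $\partial G(x_l)$, $G(x_l)$ and $\nabla F(y_l)$. Each sum in (5)–(7) is thus a telescoping sum plus a martingale over a deterministic range. By (3), the three ranges have at most $2n_2$, $2n_2+\tau_V-\tau_0$ and $2n_1$ terms.

*Jacobian.* The martingale differences have norm at most $2L_G\eta$, so
$$|\hat J_k-\partial G(x_{k-\tau_J})|_2\le8\lambda\sqrt{n_2}\,L_G\eta.\tag{11}$$

*Inner value.* In iteration $l$ we have $l-e\le2n_2+\tau_J-\tau_0$. For either definition of $\delta_l$, this gives
$$\|\delta_l-\partial G_j(x_e)d_l\|\le L_G\eta^2(2n_2+\tau_J-\tau_0),$$
which bounds the conditional standard deviation of $D^V_l$. The segment from $x_{k-\tau_0}$ to $x_k$ has length at most $\eta\tau_0$ and lies within $\eta\tau_J$ of $x_{k-\tau_J}$. Orthogonality of martingale differences and (11) now give $|\hat G_k-G(x_k)|_2\le e_V$, where
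$$e_V=L_G\eta^2\Big[(2n_2+\tau_J-\tau_0)\sqrt{2n_2+\tau_V-\tau_0}+\tau_0(\tau_J+8\lambda\sqrt{n_2})\Big].$$
One of $\tau_J-\tau_0$ and $\tau_V-\tau_0$ is zero, so $e_V\le C\lambda L_G\eta^2\tau_\star^2$.

*Outer gradient.* From (6) and $y_l-y_{l-1}=(\hat G_l-\hat G_{l-w})/w$,
$$|y_l-G(x_l)|_2\le e_V+B_G\eta w,\qquad |y_l-y_{l-1}|_2\le B_G\eta+2e_V/w.$$
Comparing $\hat g_k$ with $\nabla F(y_{k-\tau_F})$, we obtain
$$\begin{aligned}|\hat g_k-\nabla F(G(x_k))|_2&\le L_F\big[\sqrt{2n_1}\,(B_G\eta+2e_V/w)+e_V+B_G\eta(w+\tau_F)\big]\\&\le L_F\big[4e_V+B_G\eta(4\sqrt{n_1}+\tau_F)\big].\end{aligned}$$

Finally, $\Pi$ is nonexpansive and fixes $\nabla F(G(x_k))$, so
$$\|v_k-\nabla f(x_k)\|\le B_F\|\hat J_k-\partial G(x_k)\|+B_G\|\hat g_k-\nabla F(G(x_k))\|.$$
Combining these bounds proves the lemma. □

The center of the ball in (8) lies in $\operatorname{dom}h$. The optimality condition therefore gives
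$$\zeta_k:=\gamma(x_k-x_{k+1})\in v_k+\partial h(x_{k+1})$$
for some $\gamma\ge0$, with $\gamma=0$ unless the step has length $\eta$. By convexity of $h$,
$$\langle v_k,x_{k+1}-x_k\rangle+h(x_{k+1})-h(x_k)\le-\eta\|\zeta_k\|.$$
With $L=L_1+L_2$, smoothness yields
$$H(x_{k+1})\le H(x_k)-\eta\|\zeta_k\|+\eta\|v_k-\nabla f(x_k)\|+L\eta^2/2,$$
$$\mathrm{dist}\big(0,\nabla f(x_{k+1})+\partial h(x_{k+1})\big)\le\|\zeta_k\|+\|v_k-\nabla f(x_k)\|+L\eta.$$
Sum the first inequality over $k$ and insert it in the second. The expected distance at the output is at most $\Delta/(K\eta)+2\mathcal E+\frac32L\eta$, which is at most $\epsilon$ for the stated $\eta$ and $K$. The run takes $9K+O(n_1+n_2+\tau_V+\tau_J+\tau_F)$ ticks. □

## B. Proof of Theorem 2

Fix an algorithm that uses $t$ ticks. We may assume $t\le Q$, and we regard the output as a query at tick $t+1$. It suffices to bound $t$ below by each term of (9) separately.

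Rescaling $x$, $y$ and the objective leaves $T_1,T_2,T_3,\beta$ unchanged. It lets us prescribe either $(B_G,L_F,\epsilon)$ or $(B_F,L_G,\epsilon)$. We always take $\epsilon=1/8$ and $x_0=0$.

Our instances are random. If $\|\nabla f\|\ge1/2$ at the output with probability at least $1/2$, then the algorithm fails on some fixed instance.

### B.1 A chain of hidden directions

Fix a nondecreasing $C^\infty$ function $\sigma$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

The chain has $S=Em$ links, arranged in $E$ consecutive groups of $m$. Let $b(s)$ be the first link in the group of $s$. Given $r\ge1$, the length of link $s$ is $\ell_s=mr$ if $s=b(s)$, and $\ell_s=r$ otherwise. Define $V_s$ and $\Phi$ by $V_s(0)=0$, $\Phi(-\infty)=0$ and
$$V_s'(a)=-\sigma(|a|)\big(1-\sigma(a/(4\ell_s))\big),\qquad \Phi'(a)=1-\sigma(|a|/2).$$
For $z\in\mathbb R^S$ and gate values $c_1,\dots,c_{S-1}\in[0,1]$, put $\Lambda_0=c_0=1$ and
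$$\Lambda_s=\sigma\Big(\frac{z_{b(s)}}{2mr}\Big)\sigma\Big(\frac{z_s}{2\ell_s}\Big),\qquad \phi(z,c)=\sum_{s=1}^S\big[V_s(z_s)-c_{s-1}\Lambda_{s-1}\Phi(z_s)\big].$$
If $|z_s|\le1$, then
$$\partial\phi/\partial z_s=-c_{s-1}\Lambda_{s-1}.\tag{12}$$

The variable is $x=(x_1,\dots,x_S)$ with $x_s\in(\mathbb R^d)^q$. Let $x^e$ collect the blocks of group $e$. With $R=C_1mr$, define the soft projection and the penalty
$$\xi^e=\big(1-\sigma(\|x^e\|/R)\big)x^e,\qquad P(x)=C_2\sqrt m\sum_{e=1}^E\int_0^{\|x^e\|}\sigma(2a/R)\,da.$$
Then $\|\xi^e\|\le2R$. The first and second derivatives of $x^e\mapsto\xi^e$ have norms at most $C$ and $C/R$.

Draw independent uniform unit vectors $u_{s,j}\in\mathbb R^d$ for $s\le S$ and $j\le q$. We call them *pieces*. Set
$$z_{s,j}=\langle u_{s,j},\xi_{s,j}\rangle,\qquad z_s=q^{-1/2}\sum_jz_{s,j},\qquad f(x)=\phi(z,\mathbf 1)+P(x).$$
Thus the $z_s$ are coordinates of $\xi$ along orthonormal directions.

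**Lemma 2.** *For suitable absolute constants $C_1,C_2$:*

*(a) $f(0)-\inf f\le32Emr$, $\|\nabla f\|\le C\sqrt S$ and $\|\nabla^2f\|\le C$;*

*(b) if $z_S\le1$, then $\|\nabla f(x)\|\ge1/2$.*

*Proof.* (a) The gap bound follows from $V_s\ge-8\ell_s$, $0\le\Phi\le8$ and $\sum_s\ell_s\le2Emr$.

Each variable of $\phi$ occurs in $O(1)$ terms, except through the first factor of $\Lambda_s$. That factor occurs in at most $m$ terms, and its derivatives are $O(1/m)$. So the partial derivatives of $\phi$ and the absolute row sums of its Hessian in $(z,c)$ are $O(1)$.

The part of $\nabla\phi$ belonging to one group has norm $O(\sqrt m)$. The curvature of $\xi$ therefore adds a block-diagonal matrix of norm $O(\sqrt m/R)$ to the Hessian. Also $\|\nabla^2P\|=O(\sqrt m/R)$ and $\|\nabla P\|\le C_2\sqrt S$. This proves (a).

(b) If $\|x^e\|\ge R$ for some $e$, then $\|\nabla_{x^e}P\|=C_2\sqrt m$. For large $C_2$, this exceeds the contribution of $\phi$ by at least one.

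Otherwise $\xi=x$. Every partial derivative $\partial\phi/\partial z_s$ is nonpositive, and it vanishes when $z_s\ge8\ell_s$. Let $s$ be the first index with $z_s<4\ell_s$. Then $\Lambda_{s-1}=1$, so
$$\partial\phi/\partial z_s\le V_s'(z_s)-\Phi'(z_s)\le-1.$$
Let $e$ be the group of $s$ and $g=\nabla_{x^e}\phi$. We have $\|g\|\ge1$ and $\langle-g,x^e\rangle\le Cmr$. Moreover $\nabla_{x^e}P=\gamma x^e$ with $\gamma\ge0$, and $\gamma=0$ unless $\|x^e\|\ge R/2$. Minimizing over $\gamma\ge0$ gives
$$\|g+\gamma x^e\|^2\ge1-(2Cmr/R)^2\ge1/4$$
for large $C_1$. □

Every component function below depends on the piece $u_{s,j}$ only through the argument $z_{s,j}$. A derivative query *reveals* this piece if the partial derivative in that argument is nonzero. Value queries reveal nothing.

Let $W_{s,j}$ be the span of the vectors $\xi_{s,j}$ over all queries issued before an answer revealing $u_{s,j}$ arrives.

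**Lemma 3.** *For $d$ polynomially large in $t,S,q,R$, the following holds with probability at least $3/4$. For all $s,j$, the projection of $u_{s,j}$ onto $W_{s,j}$ has norm at most $1/(4R\sqrt q)$.*

*Proof.* Condition on all randomness except $u=u_{s,j}$. An answer that does not reveal $u$ depends on $u$ only through the number $z_{s,j}$ at its query. Whether it reveals $u$ depends only on this number too. So $W_{s,j}$ is spanned by at most $t+1$ adaptively chosen linear measurements of $u$.

Given the earlier measurements, the unmeasured part of $u$ is uniform on a sphere of radius at most one, in a space of dimension at least $d-t$. Each new Gram–Schmidt coefficient thus has conditional second moment at most $1/(d-t)$. The squared projection has expectation at most $(t+1)/(d-t)$. Markov's inequality and a union bound finish the proof. □

On this event, the pieces not yet revealed contribute at most $1/2$ to $|z_s|$ at any query.

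### B.2 The terms with $T_1$ and $T_2$

Take $m=r=1$, so that $R$ is an absolute constant. For $j\le q$, let
$$f_j=f+\sum_{s=1}^S\Lambda_{s-1}\Theta_s\,(z_s-\sqrt q\,z_{s,j}),\qquad \Theta_s=1-\sigma\Big(1+\sum_{s'\ge s}\sigma(z_{s'})^2\Big).$$
The $f_j$ average to $f$.

If $\Lambda_{s'}>0$, then $z_{s'}>2$, and so $\Theta_s=0$ for all $s\le s'$. Hence at most one added term is nonzero at any point. The gradient and Hessian of $\Theta_s$ have norm $O(1)$, because they vanish unless $\sum_{s'\ge s}\sigma(z_{s'})^2\le1$. Therefore
$$\|\nabla f_j\|\le C(\sqrt S+\sqrt q),\qquad\|\nabla^2f_j\|\le C\sqrt q.$$

Suppose that gradients of the $f_j$ have delay $\tau$. Consider a gradient query to $f_j$ with $|z_{s'}|\le1$ for all $s'\ge s$. It reveals no piece of a link after $s$. Also $\Theta_s=1$, so the added term cancels (12), and the only piece of link $s$ that the query can reveal is $u_{s,j}$.

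Work on the event of Lemma 3. Let $t'_s$ be the first tick at which a query has $|z_{s'}|>1$ for some $s'\ge s$. By the previous paragraph, $s'=s$ at that tick. If $k$ pieces of link $s$ have been revealed by then, the Cauchy–Schwarz inequality gives
$$1<|z_s|\le\tfrac12+2R\sqrt{k/q}.$$
Hence $k\ge\max\{1,cq\}$. For $s\ge2$, these pieces came from distinct queries issued in $[t'_{s-1},t'_s-\tau]$. It follows that $t'_s-t'_{s-1}\ge\max\{\tau,cq\}$. By Lemma 2(b), success requires
$$t\ge(S-1)\max\{\tau,cq\}.$$

We use this family in two ways.

- **Outer level.** Take $G_j(x)=x$ and $F_i=f_i$ with $q\in\{1,n_1\}$, all components being equal if $q=1$. Normalize $B_G=1$ and $L_F=C\sqrt q$. Then $\Delta\asymp T_1/\sqrt q$ and $B_F\asymp\beta$. By (10), some $S\asymp T_1/\sqrt q$ with $S\ge2$ satisfies Assumptions 1–3.
- **Inner level.** Take $M=1$, $F_i(y)=y$ and $G_j=f_j$ with $q\in\{1,n_2\}$. Normalize $B_F=1$ and $L_G=C\sqrt q$. In the same way, $S\asymp T_2/\sqrt q$ is admissible.

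These four choices give
$$t\gtrsim(\sqrt{n_1}+\tau_F)T_1+(\sqrt{n_2}+\tau_J)T_2\gtrsim n_1+n_2+\tau_F+\tau_J.\tag{13}$$

### B.3 Locking the links with inner values

From now on $q=1$, and we write $u_s,W_s$ for $u_{s,1},W_{s,1}$. Let $\nu\in\{1,n_2\}$. If $\nu=1$, all inner components are equal and count as component $1$.

For each $s<S$ we will choose a *key* $p_s(x)\in\mathbb R^d$. It will satisfy $p_s=\bar p_s$ wherever $\Lambda_s>0$, where $\bar p_s$ is either constant or equal to $\xi_s/r$. Draw independent Haar orthogonal matrices $O_{s,j}\in\mathbb R^{d\times d}$ for $j\le\nu$. With $e_j$ the standard basis vectors, define
$$G_j(x)=\Big(x,\ \big(\sqrt\nu\;e_j\otimes O_{s,j}\,p_s(x)\big)_{s<S}\Big).$$
All outer components equal
$$F(x,y)=\phi(z,c)+P(x),\qquad c_s=1-\sigma\Big(\frac{16}\nu\sum_{j\le\nu}\big\|\sqrt\nu\,y_{s,j}-O_{s,j}\,\bar p_s(x)\big\|^2\Big).$$
At the point $G(x)$ we have $c_s=1$ whenever $\Lambda_s>0$. Hence $F(G(x))=f(x)$.

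Each $c_s$ is a function with bounded first and second derivatives of its own residual $y_s-\nu^{-1/2}(O_{s,j}\bar p_s)_j$. On each group, the residuals have first derivative $O(1)$ and second derivative $O(1/R)$. The computation in Lemma 2(a) therefore also gives
$$\|\nabla F\|\le C\sqrt S,\qquad\|\nabla^2F\|\le C.\tag{14}$$

An outer query *hits* link $s$ if $c_s\Lambda_s>0$. Let $h_s$ be the tick of the first hit, and let $t_s$ be the tick at which an answer revealing $u_s$ first arrives. On the event of Lemma 3, queries issued before $t_s$ have $|z_s|\le1/2$. None of our keys varies with the argument $z_s$ in this range. By (12), only a hit on link $s$ can be the first to reveal $u_{s+1}$. Since a hit requires $z_s>2$,
$$t_s\le h_s<t_{s+1}\tag{15}$$
whenever $t_{s+1}$ is finite. By Lemma 2(b), a successful output requires $t_S\le t+1$.

At any tick, let $Z_{s,j}$ be the subspace on which the inner answers received so far have applied $O_{s,j}$. A value $G_j(x')$ contributes $p_s(x')$, and a Jacobian $\partial G_j(x')$ contributes the range of $\partial p_s(x')$. At an outer query $(x,y)$, call $j$ *informed* if
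$$\dim Z_{s,j}>t+1\quad\text{or}\quad\mathrm{dist}(\bar p_s(x),Z_{s,j})<1.$$

**Lemma 4.** *For $d$ polynomially large in $t,S,\nu$, the following holds with probability at least $3/4$. For every $s$, more than $\nu/2$ indices are informed at the first hit on link $s$.*

*Proof.* Fix $s,j$ and condition on all randomness except $O=O_{s,j}$. Consider the run in which the term $c_s\Lambda_s\Phi(z_{s+1})$ is deleted from $F$. This term is nonnegative, so its gradient vanishes wherever the term does. The modified run therefore agrees with the true run up to and including the issue of the first hit on link $s$.

In the modified run, $O$ is observed only through its restriction to $Z=Z_{s,j}$. By invariance of Haar measure and induction on the answers, $O$ is conditionally a uniform isometry from $Z^\perp$ to $(OZ)^\perp$.

If $j$ is not informed, $O\bar p_s(x)$ is thus uniform on a sphere of radius at least one, in an affine space of dimension at least $d-t-1$. The part of this sphere within $1/2$ of the point $\sqrt\nu\,y_{s,j}$ has diameter at most one. It lies in a cap of angular radius $\pi/3$, whose probability is at most $4/(d-t-1)$ by Chebyshev's inequality.

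By a union bound over ticks, $s$ and $j$, with probability at least $3/4$ every uninformed index has $\|\sqrt\nu\,y_{s,j}-O_{s,j}\bar p_s\|\ge1/2$. If at least half the indices are uninformed, the argument of $\sigma$ in $c_s$ is then at least $2$. So $c_s=0$ and the query is not a hit. □

Below we work on the events of Lemmas 3 and 4, which hold together with probability at least $1/2$.

### B.4 The terms $\tau_V$ and $\tau_\star T_3$

Normalize $B_G=L_F=C_0$ for a large absolute constant $C_0$. Then
$$\Delta\asymp T_1,\qquad B_F\asymp\beta,\qquad\Delta L_G\asymp T_2/\beta,\qquad\Delta\sqrt{L_G}\asymp T_3.$$
Take $E=\lfloor c'\Delta/(mr)\rfloor$ for a small absolute constant $c'$. Lemma 2(a), (14) and $\beta^2\ge T_1$ give all the assumptions except those on the $G_j$, which we check in each case.

Suppose that $t_{b+m}-t_b\ge\vartheta$ for the first link $b$ of every group but the last. Then success requires $t\ge(E-1)\vartheta$, and so
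$$t+2\vartheta\ge c'\,\vartheta\Delta/(mr).\tag{16}$$
This inequality also holds trivially when $E\le1$.

**Constant keys.** Take $\nu=m=r=1$ and $p_s=\bar p_s=e_1$. The inner map is affine, and $E\ge2$ because $T_1\ge C$. Jacobians add nothing to $Z_{1,1}$. By Lemma 4, the first hit on link $1$ must wait for a value. Hence
$$t\ge\tau_V.\tag{17}$$

**Linear keys.** Let
$$m=\Big\lceil\frac{\tau_J+\nu}{\tau_0+\nu}\Big\rceil,\qquad p_s=\sigma\Big(\frac{z_{b(s)}}{mr}\Big)\frac{\xi_s}r,\qquad\bar p_s=\frac{\xi_s}r.$$
The keys of group $e$ together form $\sigma(z_b/(mr))\,\xi^e/r$. Since $R\asymp mr$, this map has first derivative $O(1/r)$ and second derivative $O(1/(mr^2))$. Different groups use disjoint inputs and outputs. Define $r$ by
$$C_0\sqrt\nu/(mr^2)=L_G.$$
If $r\ge\sqrt\nu$, then the $G_j$ satisfy Assumptions 1 and 2.

Consider the first hit on link $s$, and let $b=b(s)$. There $\langle u_s,\bar p_s\rangle>2$ and $\|\bar p_s\|\le2R$, so Lemma 3 gives $\mathrm{dist}(\bar p_s,W_s)>1$. A value query issued before $t_s$ contributes only a vector in $W_s$. A Jacobian query issued before $t_b$ contributes nothing, because $p_s$ vanishes near its query point.

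Each informed index therefore has an answered value query issued at or after $t_s$, or an answered Jacobian query issued at or after $t_b$. By Lemma 4, there are more than $\nu/4$ queries of one of these two kinds. With (15), this gives
$$t_{s+1}\ge t_s+\tau_V+\nu/4\qquad\text{or}\qquad t_{s+1}\ge t_b+\tau_J+\nu/4.$$
Since $m(\tau_V+\nu)\ge\tau_J+\nu$, we may take $\vartheta=(\tau_J+\nu)/4$. By (13), $\vartheta\lesssim t$, so (16) gives
$$t\gtrsim(\tau_J+\nu)\,\frac{\Delta}{mr}.\tag{18}$$

If instead $r<\sqrt\nu$, then $1/(mr)\le L_G$. The right side of (18) is then $O((\tau_J+\nu)T_2/\beta)$. So (18) follows from (13) and $\beta\ge\sqrt{n_2}$.

Substituting $r$ and $m$ in (18) yields
$$t\gtrsim T_3\sqrt{(\tau_J+\nu)(\tau_0+\nu)/\sqrt\nu}.$$
The choices $\nu=1$ and $\nu=n_2$ give
$$t\gtrsim\big(\sqrt{\tau_J\tau_0}+n_2^{1/4}\tau_J^{1/2}+n_2^{3/4}\big)\,T_3.\tag{19}$$

**Staircase keys.** The remaining term is $n_2^{1/2}\tau_V^{1/4}T_3$. By (19), we may assume $\tau_V\ge n_2$. Take $m=1$, $\nu=n_2$, $k=\lceil4\tau_V/\nu\rceil$, $d\ge k$, and
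$$p_s=\sqrt{\frac2k}\,\sum_{i=1}^k\sigma\Big(\frac{kz_s}r-k-i+2\Big)e_i,\qquad\bar p_s=\sqrt{\frac2k}\,\sum_{i=1}^ke_i.$$
The $k$ stairs rise one after another as $z_s$ goes from $r$ to $2r$. So $p_s$ has first derivative $O(\sqrt k/r)$ and second derivative $O(k^{3/2}/r^2)$. Define $r$ by
$$C_0\sqrt\nu\,k^{3/2}/r^2=L_G.$$
If $r\ge\sqrt{\nu k}$, then the $G_j$ satisfy Assumptions 1 and 2.

Queries issued before $t_s$ add nothing to any $Z_{s,j}$. Suppose that $h_s<t_s+\tau_V$. Then no value has contributed by the first hit. Fewer than $\tau_V$ Jacobians have contributed, each adding at most one vector $e_i$.

An informed index needs more than $k/2$ of these vectors. Lemma 4 thus requires more than $\nu k/4\ge\tau_V$ Jacobians, a contradiction. So we may take $\vartheta=\tau_V$, and (16) and (17) give
$$t\gtrsim\frac{\tau_V\Delta}{r}\asymp\frac{\tau_V\,T_3}{\nu^{1/4}k^{3/4}}\asymp n_2^{1/2}\tau_V^{1/4}\,T_3.\tag{20}$$

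If instead $r<\sqrt{\nu k}$, then $\tau_V/r\le\tau_VL_G/k\le n_2L_G$. Hence $\tau_V\Delta/r\lesssim n_2T_2/\beta\le\sqrt{n_2}\,T_2$, and (20) follows from (13).

Together, (13), (17), (19) and (20) give $t\gtrsim Q$. In every instance used, $S,R,q,\nu,k=O(Q)$, so the dimensions are polynomial in $Q$. □
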